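# Network inference from steady-state snapshots at every coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a strongly coupled network without detailed balance be reconstructed from snapshots alone? We answer this question for the asymmetric Ising model with sequential Glauber dynamics, independent Gaussian couplings of known variance $\beta^2/N$, and unknown fields of bounded mean square. For all fixed $\beta,\varepsilon>0$, we prove that $O(N)$ independent samples of the steady state determine the coupling matrix to relative Frobenius error $\varepsilon$, with probability tending to one. The order $N$ is optimal. The couplings are read off the tail of a characteristic function: the complex poles of the update rule make it decay only exponentially along the rows of the coupling matrix. This estimator is not computationally efficient. We also give a polynomial-time algorithm for runs that start independently of the couplings and are observed at a uniformly random time in $[1,T]$. Here $T$ is any sufficiently large constant, and the exponent does not depend on $T$.

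---

Neural and gene regulatory networks have directed interactions, so their steady states are not Boltzmann distributions. Often only independent snapshots of such a state can be measured. Dettmer, Nguyen and Berg [1] asked whether these snapshots reveal the network. We show that, in the random ensemble they studied, the answer is yes at every coupling strength, with a number of snapshots proportional to the number of spins.

The model has $N$ spins $s_i=\pm1$. Each is updated at the rings of its own rate-one Poisson clock, taking the value $\pm1$ with probability
$$
\frac{e^{\pm\theta_i}}{2\cosh\theta_i},\qquad \theta_i=h_i+J_i\cdot s. \tag{1}
$$
Here $J_i$ is the $i$th row of $J$. Random sequential updating in discrete time has the same steady state. We take $J_{ii}=0$ and the other entries independent $\mathcal N(0,\beta^2/N)$. The fields are deterministic and unknown, with $\sum_i h_i^2\le H^2N$. The numbers $\beta>0$ and $H$ are known. The independent Gaussian fields of [1] are covered by conditioning.

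Given a time series, $J$ can be inferred by maximum likelihood or mean-field methods [2–4]. For snapshots, Ref. [1] fits correlations up to third order, using exact moment equations or a weak-coupling expansion [5]. Ref. [6] maximises a propagator likelihood. Both succeed numerically for ten spins, but neither proves recovery. At zero field, three-point correlations vanish altogether. Rigorous identifiability results exist for linear systems with non-Gaussian noise [7] and for certain diffusions on a known graph without two-cycles [8]. They do not cover (1), nor give the growth of the sample size with $N$.

Counting shows what can be hoped for. From $M$ samples an estimator produces at most $2^{NM}$ outputs. On the likely event $\|J\|_F^2\le1.21\beta^2(N-1)$, each output has relative error at most $\varepsilon<1/2$ with probability at most $(1.1\sqrt e\,\varepsilon)^{N(N-1)}$. Reconstruction therefore needs
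$$
M>(N-1)\log_2(1/2\varepsilon). \tag{2}
$$

We write $|y|$ for the Euclidean norm, $|y|_p$ for the $\ell^p$ norm, $\langle y,y'\rangle=y\cdot y'/N$ and $\|y\|^2=\langle y,y\rangle$. The variables $Z,Z'$ are standard Gaussians. "Whp" means with probability tending to one as $N\to\infty$, uniformly in $h$, with the other parameters fixed. Put $\alpha=10^{-4}$ and call a vector *sparse* if it has at most $N^{5\alpha}$ non-zero entries. Gaussian concentration and a net argument give, whp,
$$
\begin{gathered}
\|J\|_{\rm op}\le3\beta,\qquad |J_{ij}|\le N^{-0.45},\qquad |J_i\cdot J_j-\beta^2\delta_{ij}|\le N^{-0.4},\\
|J^Tc|_4\le2\beta N^{-1/4}|c|\quad\text{for all sparse }c.
\end{gathered}\tag{3}
$$
We assume (3) throughout. It implies $|J^Tc|=(\beta+o(1))|c|$ for sparse $c$. The four propositions below are proved in the Supplemental Material.

*Mean-field magnetisations.* Let $E_x$ denote expectation for the dynamics started at $x$, and let $m_t(x)=E_xs(t)$. The mean-field map [4,9] is
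$$
F_i(m)=E\tanh\Big(h_i+J_i\cdot m+\beta\sqrt{1-\|m\|^2}\,Z\Big).
$$
Let $m^*\in[-1,1]^N$ be any fixed point of $F$. The classical mean-field limit theorems [10] start the dynamics independently of $J$. A steady-state sample depends on $J$, so we need a statement about all initial states.

**Proposition 1.** *For every $\delta>0$ and every fixed $T\ge T_0(\beta,H,\delta)$, whp*
$$
\max_x\frac1T\int_0^T\|m_t(x)-m^*\|^2\,dt\le\delta .
$$

Call a law $\nu$ *$T$-settled* if it is the law of $s(t)$, with $t$ uniform on $[1,T]$ and $s(0)=x$ drawn independently from some initial law. The initial law may depend on $J$. The steady state is $T$-settled for every $T$.

*The characteristic function and its tails.* For a $T$-settled law define
$$
\Phi_i(k)=E_\nu\big[s_ie^{\mathrm ik\cdot s}\big],\qquad b_i=E_{x,t}\operatorname{Cov}_x\big(s_i(t),\theta_i(t)\big).
$$
A recently updated spin has conditional mean close to $\tanh\theta_i$, which has a pole at $\mathrm i\pi/2$. This pole leaves an exponential tail in the direction $J_i$.

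**Proposition 2.** *For every $\delta>0$ there are $b_0>0$ and $\omega_0$ with the following property. For fixed $\omega\ge\omega_0$ and fixed sufficiently large $T$, whp all but $\delta N$ sites satisfy $|\Phi_i(\omega J_i)|\ge5e^{-2\omega}$ and $b_i\ge b_0$.*

Conversely, among delocalised wave vectors, such a tail occurs only near sparse combinations of rows.

**Proposition 3.** *There is $t_0=t_0(\beta)\in(0,1]$ such that, for every $\delta>0$ and fixed sufficiently large $\omega$, the following holds whp for all $x$, $i$ and $k$. If $|k|\le2\beta\omega$, $|k|_4\le2\beta\omega N^{-1/4}$ and*
$$
\big|E_x\big[s_i(t_0)e^{\mathrm ik\cdot s(t_0)}\big]\big|\ge\tfrac12e^{-2\omega}, \tag{4}
$$
*then $|k/\omega-J^Tc|\le\delta$ for some sparse $c$.*

Poles of $\tanh$ have been used to identify feed-forward networks from their input–output map [11]. Here no such map is observed, and the poles must be found in a stationary distribution.

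*Two-point correlations.* It remains to decide which row belongs to which spin. Take the empirical covariance matrix of the $M$ samples and replace every eigenvalue above $\Lambda$ by $\Lambda$. Let $a_i$ be the $i$th column of the result, so that $|a_i|\le\Lambda$.

**Proposition 4.** *For every $\delta>0$ there is $\Lambda\ge1$ with the following property. If the fixed time $T$ and the ratio $M/N$ are sufficiently large, then whp all but $\delta N$ sites satisfy*
$$
|a_i\cdot J^Tc-b_ic_i|\le\delta|c|\quad\text{for all sparse }c .
$$

*Parameter inference.* Let $\hat\Phi_i$ be the sample version of $\Phi_i$. Put $\eta=e^{-2\omega}$ and
$$
\mathcal K=\{k:\ |k|\le(1+\delta)\beta\omega,\ |k|_4\le2\beta\omega N^{-1/4}\}.
$$
Our estimator is
$$
\hat J_i=\omega^{-1}\operatorname{argmax}\{a_i\cdot k:\ k\in\mathcal K,\ |\hat\Phi_i(k)|\ge3\eta\}, \tag{5}
$$
with $\hat J_i=0$ if the set is empty.

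**Theorem 1.** *For all $\beta>0$, $H\ge0$ and $\varepsilon>0$ there are $\delta,\Lambda,\omega,C_0$ such that, given $M\ge C_0N$ independent samples of the steady state of (1), the estimator (5) satisfies*
$$
\|\hat J-J\|_F\le\varepsilon\|J\|_F\quad\text{whp}.
$$
*The same holds for every $T$-settled law with fixed $T\ge T_0(\beta,H,\varepsilon)$.*

*Proof.* Choose the constants in this order:

1. $b_0\le1$ from Proposition 2, with exceptional fraction $\varepsilon^2/100$;
2. $\delta$ small compared with $\varepsilon^2b_0$, and $\Lambda$ from Proposition 4;
3. $\omega$ large enough for Proposition 2, and for Proposition 3 with accuracy $\delta/\Lambda$;
4. $T_0$ and $C_0$ large.

Symmetrisation and contraction [12] give $E\sup_{\mathcal K}|\hat\Phi_i-\Phi_i|\le C\omega\sqrt{N/M}$. By bounded differences, whp this supremum is at most $\eta$ for all $i$.

Let $i$ satisfy the conclusions of Propositions 2 and 4. Then $\omega J_i$ is feasible in (5), so in particular
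$$
a_i\cdot\hat J_i\ge a_i\cdot J_i-\delta. \tag{6}
$$
Also $|\Phi_i(\omega\hat J_i)|\ge2\eta$. Since $\nu$ is a mixture of laws at time $t_0$, (4) holds for $k=\omega\hat J_i$ and some $x$. Hence $\hat J_i=J^Tc+r$, with $c$ sparse, $|r|\le\delta/\Lambda$ and $|c|\le1+C\delta$.

Proposition 4 and (6) give $b_ic_i\ge b_i-C\delta$. The squared distance from $c$ to the $i$th unit vector is then at most $C\delta/b_0$, so $|\hat J_i-J_i|^2\le C\delta/b_0$. The other sites form a fraction at most $\varepsilon^2/100+\delta$, and each has error at most $3\beta$. ∎

By (2), the dependence on $N$ is optimal. The maximisation in (5) is not convex, but it can be replaced by a bounded number of regressions for each spin.

**Theorem 2.** *For all $\beta,H,\varepsilon$ there are $C_0,T_0$ and an algorithm, using $N^{C_0}$ samples and operations, with the following guarantee. For every fixed $T\ge T_0$ and every $T$-settled law whose initial law does not depend on $J$, its output satisfies $\|\hat J-J\|_F\le\varepsilon\|J\|_F$ whp.*

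Neither the algorithm nor its exponent depends on $T$.

*Model selection.* The same tail separates the three types of dynamics compared numerically in [1].

**Corollary.** *For all $\beta,H,L$ there is a test using $O(N)$ samples which whp accepts the steady state of (1). It rejects whp any Boltzmann distribution, and any steady state of parallel Glauber dynamics, whose parameters satisfy $\|J'\|_{\rm op},\|h'\|\le L$.*

*Proof.* Both alternatives are mixtures of product measures whose fields $y$ satisfy $\|y\|\le C_L$ with probability $1-o(1)$. For parallel updates, condition on the previous state. In equilibrium, condition on the Hubbard–Stratonovich field $y=h'+As+A^{1/2}g$, where $A=J'+LI$ and $g$ is a standard Gaussian vector.

Let $k\in\mathcal K$ with $|k|\ge\beta\omega/2$. By the $\ell^4$ bound, half of $|k|^2$ lies on sites where $|y_j|$ is at most a constant. Under the product measure,
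$$
|Es_ie^{\mathrm ik\cdot s}|\le\prod_{j\ne i}(1-\operatorname{sech}^2y_j\sin^2k_j)^{1/2}\le e^{-c\omega^2}.
$$
For large $\omega$ this is below $\eta$. Accept if $|\hat\Phi_i(k)|\ge3\eta$ for some $i$ and some such $k$, and apply Proposition 2. ∎

In summary, strong coupling does not prevent reconstruction from snapshots, nor change the order $N$ of the sample size. Our constants are not explicit, and we do not estimate the fields. Polynomial time is not proved for the exact steady state at finite $N$. The only missing ingredient there is the moment condition (S12) below.

---

# Supplemental Material

## I. The dynamics over finite times

Let $\partial_jf$ be half the difference between the values of $f$ at $s_j=1$ and $s_j=-1$, and let $\nabla f=(\partial_jf)_j$. Then
$$
\partial_j(fg)=f\partial_jg+g\partial_jf-2s_j\,\partial_jf\,\partial_jg .
$$
With $\phi_l=\tanh\theta_l$, the generator is $\mathcal Lf=\sum_l(\phi_l-s_l)\partial_lf$. Write $P_t=e^{t\mathcal L}$.

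**Lemma 1.** *With $C=C(\beta)$ and $D_t=4te^{Ct}$,*
$$
|\nabla P_tf|^2\le e^{Ct}P_t|\nabla f|^2,\qquad \operatorname{Var}_xf(s(t))\le D_t\,P_t|\nabla f|^2(x).
$$

*Proof.* We follow Bakry and Émery [13]. Put $f_j=\partial_jf$, $f_{lj}=\partial_l\partial_jf$ and $A_{lj}=\partial_j\phi_l$. Then
$$
\partial_j\mathcal Lf=\mathcal Lf_j-f_j+\sum_lA_{lj}f_l-2s_j\sum_lA_{lj}f_{lj},
$$
$$
\mathcal Lf_j^2-2f_j\mathcal Lf_j=\sum_l2(1-s_l\phi_l)f_{lj}^2\ge\sum_l\operatorname{sech}^2\theta_l\,f_{lj}^2 .
$$
Since $A_{lj}=J_{lj}\operatorname{sech}^2\theta_l+O(J_{lj}^2)$, Schur's test gives $\|A\|_{\rm op}\le C$. Also $|A_{lj}|\le C|J_{lj}|\operatorname{sech}^2\theta_l$, so
$$
4|f_jA_{lj}f_{lj}|\le\operatorname{sech}^2\theta_l\,f_{lj}^2+CJ_{lj}^2f_j^2 .
$$
Thus $\mathcal L|\nabla f|^2-2\nabla f\cdot\nabla\mathcal Lf\ge-C|\nabla f|^2$. Differentiating $P_u|\nabla P_{t-u}f|^2$ and $P_u(P_{t-u}f)^2$ in $u$ gives the two claims. ∎

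Applying the variance bound to $e^{u\cdot s/2}$ and iterating, as in [14], gives
$$
E_xe^{u\cdot(s(t)-m_t)}\le C\quad\text{if }|u|_\infty\le1\text{ and }D_t|u|^2\le\tfrac12. \tag{S1}
$$

The next lemma is a quantitative form of the annealed comparison in [10]. An *experiment* consists of $K\le N^{0.01}$ runs on a fixed interval $[0,T]$. The $K$ initial spins at a site have a prescribed joint law, independently across sites. We call this collection of laws the *seed*.

We record the clocks, the spins and the *inputs* $J_i\cdot s(t)$. Inputs are recorded at the update times of site $i$ and at $O(\log N)$ prescribed times per run. Independent Gaussian noise of variance $N^{-0.1}$ is added to each recorded input.

A *kernel* $R$ is a positive semidefinite matrix with entries in $[-1,1]$, indexed by the runs and a time grid of mesh $N^{-0.2}$. Other times are rounded to the grid. Define a law $Q_R$ on records, with independent sites, as follows. Clocks and initial spins are as before. Independently of the initial spins, the inputs at a site are centred Gaussian with covariance $\beta^2R+(N^{-0.1}+N^{-0.17})I$. The spins follow (1) with these inputs.

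**Lemma 2.** *There is an event $G$ of probability $1-o(1)$, depending only on the clocks and the recording noise, with the following property. Let $G_R$ be the event that $G$ holds and all overlaps $\langle s^a(t),s^b(t')\rangle$ on the grid are within $2N^{-0.2}$ of $R$. Averaged over $J$, the law of the record restricted to $G_R$ is at most $e^{o(N)}Q_R$.*

*Proof.* Let $G$ require that each run has at most $\log N$ updates per site and $2N^{0.8}$ updates per grid interval, and that all noises are at most $N^{-0.05}\log N$ in size. A site then has $n\le N^{0.02}$ inputs.

Fix the clocks and a spin history. Given the initial spins, its probability is a product of factors (1). Replacing the true inputs by the recorded ones changes this product by a factor at most $\exp(2nN^{-0.05}\log N)=e^{o(1)}$ per site.

For this fixed history, the recorded inputs at different sites are independent Gaussian vectors. Their covariances $\Sigma_i$ are within $N^{-0.17}$ of $\beta^2R+N^{-0.1}I$ in operator norm. The covariance under $Q_R$ therefore lies between $\Sigma_i$ and $(1+2N^{-0.07})\Sigma_i$. The ratio of the densities is at most $(1+2N^{-0.07})^{n/2}=e^{o(1)}$ per site. ∎

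Every class of kernels contains an $N^{-0.2}$-net of size $e^{o(N)}$. A union bound and Markov's inequality give the following principle.

**(T)** *Suppose there are at most $e^{bN}$ seeds, and events $E_R$ with $Q_R(E_R)\le e^{-(b+1)N}$. Outside a set of $J$ of probability $e^{-N/2}$, the event $\bigcup_R(E_R\cap G_R)$, with $R$ in the net, has probability $o(1)$ for every seed.*

In particular, suppose a single-site property fails under $Q_R$ with probability at most $q$. Then in the true experiment it fails at no more than $\delta N$ sites, provided $2q^\delta\le e^{-b-1}$.

Put $c(t,t')=N^{-1}\sum_j\operatorname{Cov}_x(s_j(t),s_j(t'))$. The *driven spin* at site $i$ starts from $x_i$ and follows (1) in a Gaussian field with mean $h_i+J_i\cdot m_t$ and covariance $\beta^2c$.

**Lemma 3.** *Fix $T$. Whp, uniformly in $x$ and in $t,t'\le T$:*

*(a) The bounded-Lipschitz distance between the law of $(s_i(t),s_i(t'),\theta_i(t))$ and its driven-spin counterpart is $o(1)$ on average over $i$.*

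*(b) Let $d_j$ be the maximum over $l\ne j$ of $|\operatorname{Cov}_x(\theta_j(t),s_l(t))|$ and $|\operatorname{Cov}_x(\theta_j(t),\theta_l(t))|$. Then $N^{-1}\sum_jd_j\le2N^{-10\alpha}$.*

*Proof.* Start $K=\lfloor N^{100\alpha}\rfloor$ independent runs from $x$. By Lemma 1, each overlap has variance $O(1/N)$. For two times in the same run, condition on the earlier state and use that $x\mapsto x\cdot m_u(x)$ has gradient $O(\sqrt N)$. There are $O(N^{0.42})$ overlaps. By Chebyshev's inequality, with probability $1-o(1)$ all are within $N^{-0.2}$ of
$$
\langle m_t,m_{t'}\rangle+\delta_{ab}\,c(t,t').
$$
Apply (T) to kernels of this form. Under $Q_R$, up to negligible noise, the input at a site is a Gaussian path common to all runs plus an independent path for each run.

(a) Given the common path, the runs at a site are independent driven spins. Their average input, recorded on a grid of mesh $1/\log N$, approximates the common path. So, with $Q_R$-probability $1-o(1)$, their empirical law is close to the driven-spin law with this average as mean input. Here we use that the driven-spin law involves the field only at $t$ and at the last updates before $t$ and $t'$. It is therefore continuous in the mean and covariance of the field.

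By (T), the same holds at all but $o(N)$ sites of the true experiment. There the runs are independent given $J$. On average over $i$, their empirical law approximates the true law and their mean input approximates $J_i\cdot m_t$.

(b) Both covariance matrices have bounded operator norm, so each row and column has $O(N^{20\alpha})$ entries above $N^{-10\alpha}$ in size. Suppose $d_j>N^{-10\alpha}$ for $N^{1-20\alpha}$ indices. Then there are $cN^{1-40\alpha}$ disjoint pairs of sites with such a covariance. By (S1), with probability $1-o(1)$ half of them have empirical covariance across runs above $N^{-10\alpha}/2$ in size.

Under $Q_R$, this has probability at most $e^{-cKN^{-20\alpha}}$ for one pair, independently for disjoint pairs. The total probability is at most $N^{2N}e^{-cN^{1+40\alpha}}$, contradicting (T). Since $d_j=O(1)$, the claim follows.

A union bound over a polynomially fine grid makes both statements uniform in time. ∎

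We note two consequences. The map $F$ is Lipschitz in $\|\cdot\|$, uniformly in $N$. Let $\mathcal M_t$ be the flow of $\dot m=-m+F(m)$. Since $c(t,t)=1-\|m_t\|^2$, part (a) and Gronwall's inequality give
$$
\max_x\sup_{t\le T}\|m_t(x)-\mathcal M_tx\|=o(1). \tag{S2}
$$

Next, a driven spin has non-negative autocovariance given its field. Gaussian interpolation gives $\operatorname{Cov}(\tanh\theta(u),\tanh\theta(u'))\ge-\beta^2c_-(u,u')$, where $c_-$ is the negative part of $c$. Thus $c_-(t,t')\le\beta^2\int_0^t\!\int_0^{t'}c_-+o(1)$, and so
$$
c(t,t')\ge-o(1). \tag{S3}
$$

## II. Relaxation of the magnetisations

We prove Proposition 1. Fix $\kappa=\kappa(\beta,H)\in(0,1)$ such that $N^{-1}\sum_iE\operatorname{sech}^2(\mu_i+\sigma Z)\ge\kappa$ whenever $\|\mu\|\le H+3\beta$ and $\sigma\le\beta$.

**Step 1: reduction to one orbit.** It suffices to find $T_1$ such that whp every $x$ has an integer $T(x)\in[1,T_1]$ with
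$$
\int_0^{T(x)}\|m_t(x)-m^*\|^2dt\le\delta\,T(x)/2 .
$$
Indeed, restart the process at the times $\tau_0=0$, $\tau_{n+1}=\tau_n+T(s(\tau_n))$. The Markov property and Jensen's inequality bound the integral over $[0,T]$ by $\delta(T+T_1)/2$.

Suppose no $T_1$ works. Below we use countably many whp statements: (3), (S2), (T) and (S7), all with rational parameters. For each $n$, choose $N\ge n$ and $h,J,m^*,x$ such that the first $n$ statements hold and the inequality above fails for all $T(x)\le n$.

Take limits of the inner products $\langle\cdot,\cdot\rangle$ along a non-principal ultrafilter. Bounded sequences of vectors, modulo null sequences, form a Hilbert space. The cube is a closed convex subset, and $J$, $F$ and $\mathcal M_t$ pass to the limit. We get a contradiction by showing that, in this space,
$$
\frac1T\int_0^T\|\mathcal M_tx-m^*\|^2dt\to0\qquad(T\to\infty). \tag{S4}
$$

**Step 2: Gaussian fields.** A *grid vector* is a vector in the cube whose entries lie in a fixed finite set of rationals. Call a sequence $y_n$ *admissible* if it has the form $\mathcal M_{t_n}x$ or $\mathcal M_tx^n$. Here the $x^n$ are independent samples of the product law whose mean is a grid vector $p$. We choose realisations for which $x^n\rightharpoonup p$ weakly and all the applications of (T) below hold.

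*Claim.* If $y_n$ is admissible, $y_n\rightharpoonup y$ and $\|y_n-y\|^2\to v$, then for bounded Lipschitz $g$, applied coordinatewise,
$$
g(h+Jy_n)\rightharpoonup Eg(h+Jy+\beta\sqrt v\,Z).
$$

Pass to a subsequence along which the left side converges weakly and $|\langle y_n-y,y_l-y\rangle|\le2^{-\max(n,l)}$ for $n\neq l$. Let $\bar y$ be the mean of the first $K$ terms. As $K\to\infty$, $\bar y\to y$ in norm, and the Gram matrix of the $y_n-\bar y$ has bounded operator norm.

By (S2), each $y_n$ is approximated by an average of finitely many runs. The number of seeds is $e^{bN}$, with $b$ independent of $K$. Under $Q_R$, the $K$ centred inputs at a site form a Gaussian vector with bounded covariance operator. Their empirical law therefore tends to $\mathcal N(0,\beta^2v)$ in probability. By (T), the same holds for the numbers $J_i\cdot(y_n-\bar y)$ outside a fraction of sites that vanishes as $K\to\infty$. So the averages of $g(h+Jy_n)$ converge in norm to the claimed limit, which identifies the weak limit.

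**Step 3: contraction.** For admissible $y_n\rightharpoonup p$ we show
$$
\limsup_n\|\mathcal M_ty_n-\mathcal M_tp\|^2\le e^{-\kappa t}\qquad(t>0). \tag{S5}
$$
By equicontinuity, pass to a subsequence with $\mathcal M_ty_n\rightharpoonup p(t)$ and $\|\mathcal M_ty_n-p(t)\|^2\to v(t)$ for all $t$. Put $w=1-\|p(t)\|^2\ge v$.

Apply Step 2 with $g(z)=E\tanh(z+\beta\sqrt{w-v}\,Z)$. It gives $F(\mathcal M_ty_n)\rightharpoonup F(p(t))$, so $p(t)=\mathcal M_tp$. Apply it also to $g^2$. By the Hermite expansion, conditioning on a fraction $v/w$ of a Gaussian's variance retains at most that fraction of the variance of any function of it. Hence
$$
\lim_n\|F(\mathcal M_ty_n)-F(p(t))\|^2\le\frac vw\big(1-\kappa-\|F(p(t))\|^2\big).
$$
The flow equation now gives
$$
\dot v\le-v+\frac vw(1-\kappa-\|F\|^2),\qquad \dot w\ge-w+1-\|F\|^2 .
$$
Thus $w>0$ for $t>0$, and $\frac{d}{dt}(v/w)\le-\kappa v/w$. This proves (S5), which has two consequences.

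- *The orbit of $x$ is precompact.* Given $t_n\to\infty$, apply (S5) to a weakly convergent subsequence of $\mathcal M_{t_n-t}x$. Letting $t\to\infty$ diagonally gives a Cauchy subsequence of $\mathcal M_{t_n}x$.
- *Sampling noise is forgotten.* Let $\tilde x$ be drawn from the product law with grid mean $p$. Then $\|\mathcal M_t\tilde x-\mathcal M_tp\|^2\le2e^{-\kappa t}$ with limiting probability one. Otherwise all the realisations $x^n$ could be chosen in the complementary event, contradicting (S5).

**Step 4: recurrent points.** Let $\Psi_N(r)$ be the site average of $E\tanh(h_i+\beta Z)\tanh(h_i+\beta Z')$, where $Z,Z'$ have correlation $r$. Let $\Psi$ be its limit. Call $p$ *recurrent* if $\mathcal M_{t_n}p\to p$ for some $t_n\to\infty$. We claim that for recurrent $p$,
$$
\langle F(y),F(y')\rangle=\Psi(\langle y,y'\rangle)\qquad\text{for }y,y'\in\{p,m^*\}. \tag{S6}
$$
A union bound over seeds is too costly here. Instead we use that $p$ can be read off the later inputs.

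Suppose the two sides differ by more than $2\Delta$, and let $\delta_1$ be small. Choose $t$ with $\|\mathcal M_tp-p\|\le\delta_1$ and $e^{-\kappa t/4}\le\delta_1$. Then
$$
p=\int_{t/2}^te^{u-t}F(\mathcal M_up)\,du+O(\delta_1).
$$
Replace the integral by a Riemann sum with non-negative weights of total at most one. Choose a grid vector $p^\circ$ whose orbit stays within $\delta_1$ of that of $p$ up to time $t$. Draw $\tilde x$ from the product law with mean $p^\circ$, and start a large fixed number of runs from it. By Step 3, with probability at least $0.9$ their average is within $O(\delta_1)$ of $\mathcal M_up$ at every node $u$ and at $u=t$.

Evaluate $F_i$ at these averages, using the recorded inputs of site $i$ and taking norms from the kernel $R$. The Riemann sum becomes a number $\hat p_i\in[-1,1]$. It depends only on $h_i$, $R$ and the inputs of site $i$, and $\|\hat p-p^\circ\|=O(\delta_1)$. Do the same independently for $m^*$, obtaining $\tilde x'$ and $\hat p'$.

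At time $t$ this also gives estimates $f,f'$ of $F(y),F(y')$, and $R$ gives an estimate $r$ of $\langle y,y'\rangle$. Let $E_R$ be the event $|\langle f,f'\rangle-\Psi_N(r)|>\Delta$. With probability at least $1/2$, all these approximations hold together with $E_R\cap G_R$, for some $R$ in the net.

The density of $\tilde x$ with respect to the uniform law is $\prod_i(1+\tilde x_ip_i^\circ)$. Put $\vartheta=1-\sqrt{\delta_1}$. Then
$$
1+\tilde x_ip_i^\circ\le\vartheta^{-1}(1+\vartheta\tilde x_i\hat p_i)\big(1+|p_i^\circ-\hat p_i|/\sqrt{\delta_1}\big).
$$
So, for the experiment in which $\tilde x,\tilde x'$ are *uniform*,
$$
\Xi(J):=\sum_RE\Big[\prod_i(1+\vartheta\tilde x_i\hat p_i)(1+\vartheta\tilde x_i'\hat p_i');\,E_R\cap G_R\Big]\ge\tfrac12e^{-C\sqrt{\delta_1}N}.
$$

Under $Q_R$ the initial spins are independent of the inputs, so the product averages to one given the inputs. Hoeffding's inequality gives $Q_R(E_R)\le e^{-\Delta^2N/4}$. By Lemma 2 and Markov's inequality, whp
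$$
\Xi(J)\le e^{-\Delta^2N/8}. \tag{S7}
$$
This statement involves only $J$, $h$ and rational parameters. For small $\delta_1$ it contradicts the lower bound, which proves (S6).

**Step 5: conclusion.** The function $\Psi$ is a limit of power series with non-negative coefficients, and $\Psi(1)\le1-\kappa$. By (S6), $q=\|m^*\|^2$ satisfies $\Psi(q)=q$. Convexity gives $\Psi(r)<r$ on $(q,1]$ and $\Psi'(q)<1$. Since $|\Psi'|\le\Psi'(q)$ on $[-q,q]$, also $\Psi(r)>r$ on $[-q,q)$.

Every point on the orbit of a recurrent point is recurrent. Along such an orbit, (S6) gives $\frac d{dt}\|p\|^2\le-\|p\|^2+\Psi(\|p\|^2)$. Recurrence therefore forces $\|p\|^2\le q$. Then $r=\langle p,m^*\rangle\in[-q,q]$ obeys $\dot r=-r+\Psi(r)$, and recurrence forces $r=q$. Thus $p=m^*$.

On the compact orbit closure of $x$, every limit of time averages is an invariant measure. By Poincaré recurrence it is concentrated at $m^*$. This proves (S4). ∎

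## III. The contribution of the pole

We prove Proposition 2. Put $\mu=h+Jm^*$ and $\sigma^2=\beta^2(1-\|m^*\|^2)\in[\kappa\beta^2,\beta^2]$. All but $\delta N/2$ sites have $|\mu_i|\le\mu_{\max}(\beta,H,\delta)$, and we consider only these.

Let $(x,t)$ be as in the definition of $\nu$. Let $\tau$ be an independent exponential variable of mean one, representing the time since the last update. For $\tau<t$ put
$$
d=N^{-1}\sum_j\operatorname{Var}_x\big(s_j(t)-s_j(t-\tau)\big)\le4\tau,\qquad \rho=(1-\beta^2d/2\sigma^2)_+ .
$$
Otherwise put $\rho=1$. The law $\pi$ of $\rho$ satisfies
$$
\pi([1-r,1])\ge P(\tau\le\kappa r/2)\ge\kappa r/4\qquad(0<r\le1). \tag{S8}
$$

By Proposition 1 and (S3), the driving fields at times $t-\tau$ and $t$ are close in law to $\mu_i+\sigma Z'$ and $\mu_i+\sigma Z$, where $Z,Z'$ have correlation $\rho$. This holds on average over $i,x,t,\tau$. Lemma 3(a) and (S1) give
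$$
\begin{aligned}
E_\nu\big[s_ie^{\mathrm i\omega(\theta_i-\mu_i)}\big]&\approx\int E\big[\tanh(\mu_i+\sigma Z')e^{\mathrm i\omega\sigma Z}\big]\pi(d\rho),\\
b_i&\approx\sigma^2E\operatorname{sech}^2(\mu_i+\sigma Z)\int\rho\,\pi(d\rho).
\end{aligned}
$$
For fixed $\omega$, the site-averaged errors are arbitrarily small when $T$, and then $N$, is large. The bound on $b_i$ follows from (S8).

Let $g(u)=E[\tanh(\mu_i+\sigma Z)e^{\mathrm iu\sigma Z}]$. The first integrand equals $e^{-\sigma^2\omega^2(1-\rho^2)/2}g(\rho\omega)$. Let $n_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $z_0$ be the first pole of $\tanh$ in the upper half plane, so $|z_0|=1.57\ldots$ Shifting the contour by $2z_0$ gives, for $u\ge0$,
$$
g(u)=4z_0\,n_\sigma(z_0-\mu_i)\,e^{\mathrm iu(z_0-\mu_i)}\big(1+O(e^{-|z_0|u})\big).
$$
The prefactor is bounded away from zero. After division by the leading term of $g(\omega)$, the integrand becomes
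$$
\exp\big(-\tfrac12\sigma^2\omega^2(1-\rho^2)-\mathrm i\omega(1-\rho)(z_0-\mu_i)\big)\big(1+O(e^{-|z_0|\rho\omega})\big).
$$
For large $\omega$ and $1-\rho\le\omega^{-3/2}$, its real part is at least $\frac12e^{-\sigma^2\omega^2(1-\rho)}$. For the other $\rho\in[0,1]$, its modulus is $O(e^{-c\sqrt\omega})$. By (S8), the original integral has modulus at least $c\,\omega^{-2}e^{-|z_0|\omega}$. This exceeds $6e^{-2\omega}$ for large $\omega$. ∎

## IV. Decay away from the rows

We prove Proposition 3, by an integration by parts in the spirit of Malliavin calculus. Put $p_0=10/\alpha$. By (S1), we can choose $t_0$ so that
$$
E_x\exp\big(p_0|\theta_a(t)-E_x\theta_a(t)|\big)\le C\qquad(t\le t_0). \tag{S9}
$$

**Step 1: a direction that barely moves any field.** Let $A_0$ be the set of sites $a\ne i$ with $\sup_{t\le t_0}|E_x\theta_a(t)|\le L$. Since $\|\dot m_t\|\le2$, its complement has at most $CN/L^2$ elements. Let $\Pi$ restrict vectors to $A_0$. By Hölder's inequality, $|y-\Pi y|\le CL^{-1/2}N^{1/4}|y|_4$.

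Put $\gamma=N^{-2\alpha}$. Let $v$ be the point nearest to $k/\omega$ in the convex set $\{v=\Pi v,\ |Jv|_\infty\le\gamma\}$. The optimality conditions give
$$
v=\Pi(k/\omega-J^Tc),\qquad k\cdot v\ge\omega|v|^2,
$$
where $c$ is supported on the rows with $|J_j\cdot v|=\gamma$. There are $O(\gamma^{-2})$ such rows, so $c$ is sparse. Since $|\Pi J^Tc|\le4\beta$, (3) gives $|c|\le5$ for large $L$. Hence
$$
|v|_\infty\le|v|_4\le CN^{-1/4},\qquad |k/\omega-J^Tc|\le|v|+CL^{-1/2}.
$$
Fix $L$ with $CL^{-1/2}\le\delta/2$. It remains to show that (4) fails if $|v|\ge\delta/2$.

**Step 2: integration by parts.** Condition on the clocks in $[0,t_0]$. Let $t_a$ be the last update time of site $a$, with $t_a=\infty$ if there is none. Let $A=\{a\in A_0:t_a<\infty\}$, and let $z_a$ be the outcome of the last update of $a\in A$. Condition also on the outcomes of all other updates.

An update $\ell$, at site $j$ and time $t_\ell$, sees the field
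$$
\theta_\ell=\text{const}+\sum_{a\in A}W_{\ell a}z_a,\qquad W_{\ell a}=J_{ja}\mathbf 1\{t_a<t_\ell\}.
$$
The conditional law of $z$ is proportional to $e^{\mathcal E}$, where $\mathcal E=\sum_\ell(z_\ell\theta_\ell-\log\cosh\theta_\ell)$ and $z_\ell$ is the outcome of update $\ell$. From now on, derivatives refer to $z$. Put
$$
y_a=\partial_a\mathcal E,\qquad \epsilon_a=e^{-2z_ay_a},\qquad \xi=\tfrac12\sum_{a\in A}v_az_a(1+\epsilon_a),\qquad B=v\cdot\nabla\xi .
$$
Given the other variables, $z_a$ has probability $1/(1+\epsilon_a)$. Hence $E[\xi f]=E[v\cdot\nabla f]$ for every $f$.

**Lemma 4.** *There is $C_1=C_1(\beta,H,L)$ such that whp the following hold, uniformly in $x,i,v$. Restricted to a set of clocks of probability $1-o(1)$,*
$$
E\big[|v|_\infty|\nabla\xi|^2+|\nabla B|\big]=o(1).
$$
*For each integer $n\ge1$, $P(|B|>C_1n)\le C_1(n!)^{-1/2}+o(1)$.*

We first finish the proposition. By Chebyshev's inequality, with probability $1-o(1)$,
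$$
\Omega:=\sum_{a\in A}k_av_a=(1-e^{-t_0})\,k\cdot v+o(1)\ge c_1\omega,
$$
where $c_1=c_1(\beta,\delta)>0$. Let $\chi$ be a Lipschitz cutoff, equal to one on $[-C_1n,C_1n]$ and zero outside twice that interval. Define
$$
X_\lambda=s_i(t_0)\,e^{\mathrm ik\cdot s(t_0)}\,\chi(B)\exp\big(-\mathrm i\lambda\xi-\lambda\Omega+\lambda^2B/2\big).
$$
The factor $s_i(t_0)$ does not depend on $z$. For bounded $\lambda,\omega,n$, Taylor expansion gives
$$
v\cdot\nabla X_\lambda=\mathrm i(\Omega-\lambda B)X_\lambda+O\big(|v|_\infty(1+|\nabla\xi|^2)+|\nabla B|\big).
$$
On the good clocks, integration by parts therefore yields
$$
\frac d{d\lambda}EX_\lambda=E[(-\mathrm i\xi-\Omega+\lambda B)X_\lambda]=o(1).
$$
Compare $\lambda=0$ with $\lambda=3/c_1$. The left side of (4) is at most
$$
\exp(-3\omega+9C_1n/c_1^2)+C_1(n!)^{-1/2}+o(1).
$$
Take $n=\lceil\omega/\sqrt{\log\omega}\,\rceil$. For large $\omega$ the bound is below $\frac12e^{-2\omega}$. ∎

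**Proof of Lemma 4.** The symbol $\lesssim$ hides powers of $\log N$, and $\circ$ is the entrywise product.

*Clocks.* Let $W^{(r)}$ consist of the rows of $W$ belonging to the $r$th update of their site, and let $N_r$ be their number. Given the clocks, $W^{(r)}$ is a submatrix of $J$ with some entries set to zero. So is the block of last updates. By Jensen's inequality, zeroing entries does not increase the expected operator norm.

Gaussian concentration and Poisson tail bounds give the following with probability $1-o(1)$.

- There are at most $\log N$ blocks $W^{(r)}$. They and the block of last updates have norm at most $3\beta$.
- $\sum_r\sqrt{N_r/N}\le C$, and $\sum_r|W^{(r)}_{\cdot a}|\le C$ for all $a$.
- All rows and columns of $W$ have $\ell^4$ norm at most $CN^{-1/4}$.

These bounds hold before the columns are restricted to $A$, so they do not involve $x$, $i$ or $v$.

The $t_a$ are independent and identically distributed. Thus $\sum_aJ_{ja}v_a\mathbf 1\{t_a<t\}$ has mean $P(t_a<t)\,J_j\cdot v$. By symmetrisation and Lévy's inequality, its maximal deviation over $t$ is sub-Gaussian with variance proxy $C\sum_aJ_{ja}^2v_a^2\le CN^{-0.9}$. It is also independent of the clock of site $j$. Hence $|Wv|_\infty\le2\gamma$ with probability $1-o(1)$, and $E|W^{(r)}v|^2\le C/r!$. Put $S=\sum_r|W^{(r)}v|$. Splitting this sum at $r=n$ gives
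$$
P(S>Cn)\le C(n!)^{-1/2}+o(1). \tag{S10}
$$

*Derivatives of $\mathcal E$.* Put $Y_{ab}=\partial_a\partial_b\mathcal E$, $U_{abe}=\partial_a\partial_b\partial_e\mathcal E$ and $U(u)_{ab}=\sum_eU_{abe}u_e$. We claim that, for every $z$,
$$
\begin{gathered}
|Y_{\cdot b}|\le C,\qquad |Yv|\le C(1+S),\qquad \|Y\|_{\rm op}\lesssim1,\\
\|U(u)\|_F\lesssim|u|,\qquad |U(u)v|\lesssim\gamma|u| .
\end{gathered}\tag{S11}
$$
The term $\sum z_\ell\theta_\ell$ contributes the block of last updates and its transpose to $Y$, and nothing to $U$.

For the other term, write $\operatorname{sech}^2\theta=\int e^{\mathrm i\tau\theta}\varpi(d\tau)$, where $\varpi$ is a probability measure with exponential tails. We have the exact formula
$$
\partial_ae^{\mathrm i\tau\theta_\ell}=\mathrm i\tau V_{\ell a}e^{\mathrm i\tau\theta_\ell},\qquad V_{\ell a}=\frac{z_a(1-e^{-2\mathrm i\tau z_aW_{\ell a}})}{2\mathrm i\tau}.
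$$
Here $|V_{\ell a}|\le|W_{\ell a}|$ and $|V_{\ell a}-W_{\ell a}|\le|\tau|W_{\ell a}^2$. Thus $V-W$ has rows of norm at most $C|\tau|N^{-1/2}$, and Frobenius norm at most $C|\tau|$.

Let $D=\operatorname{diag}(e^{\mathrm i\tau\theta_\ell})$. For distinct indices, the contributions to $Y$ and $U(u)$ are
$$
-\int V^TDV\,\varpi(d\tau),\qquad -\int\mathrm i\tau\,V^TD\operatorname{diag}(Vu)V\,\varpi(d\tau).
$$
The first three bounds in (S11) follow from $|V^Tg|\le C(1+|\tau|)\sum_r|g^{(r)}|$, where $g^{(r)}$ is the part of $g$ in block $r$. The last two follow from $\|V\|_{\rm op}\lesssim1+|\tau|$ and $|Vv|_\infty\le C(1+|\tau|)\gamma$.

Terms with coinciding indices must be deleted. For $Y$ they form a bounded diagonal. For $U(u)$ they have operator norm $\lesssim N^{-1/2}|u|$, because $|V_{\cdot a}\circ V_{\cdot a}|\le CN^{-1/2}$. This proves (S11).

*The fields $y_b$.* We have $y_b=\theta_b(t_b)+\zeta_b+O(1)$, where $\zeta_b=\sum_\ell W_{\ell b}(z_\ell-\tanh\theta_\ell)$. Given only the clocks, Azuma's bound gives $Ee^{u\cdot\zeta}\le e^{|Wu|^2/2}$. Put $\bar\epsilon=\max_be^{2|y_b|}$. Summing (S9) over updates gives $Ee^{p_0|y_b|/2}\le C_L$, so $E\bar\epsilon^2\le N^\alpha$.

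We also need $N^{-1}\sum_be^{8|y_b|}\le C_L$ with probability $1-o(1)$. We treat $\zeta$ and $\theta$ separately.

Since $\|W^TW\|_F^2\lesssim N$, almost all pairs of columns of $W$ have inner product $o(1)$. So each fixed moment of order $n$ of $N^{-1}\sum_be^{16|\zeta_b|}$ is at most $C^n+o(1)$. This average is therefore at most $2C$ with probability $1-o(1)$.

For $\theta$, put $g(\theta)=N^{0.1}\tanh(N^{-0.1}\cosh16\theta)$. By (S9), with probability $1-o(1)$ every update in $A_0$ has $\cosh16\theta_\ell\le2g(\theta_\ell)$. The sum of $g(\theta_\ell)/N$ over these updates equals $\int_0^{t_0}f(s(t))\,dt$ plus a martingale of variance $O(N^{-0.8})$, where $f=N^{-1}\sum_{b\in A_0}g(\theta_b)$. The function $f$ has bounded mean by (S9). Since $g',g''=O(N^{0.1})$, its gradient in $s$ is $O(N^{-0.4})$. It concentrates by Lemma 1, which gives the required bound.

*Derivatives of $\xi$.* Put $w=v\circ\epsilon$. Flipping $z_a$ multiplies $\epsilon_b$, for $b\ne a$, by $1+e_{ab}$, where $e_{ab}=\exp(4z_az_bY_{ab})-1$. The matrix $e$ has rows and columns of bounded norm, and $\|e\|_{\rm op}\lesssim1$. We get
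$$
\partial_a\xi=v_a\cosh^2y_a-\tfrac14\sum_bz_az_be_{ab}w_b .
$$
Hence $|\nabla\xi|\lesssim\bar\epsilon$. Expanding $e_{ab}$ to first order gives
$$
|B|\le\sum_av_a^2e^{2|y_a|}+|w||Yv|+C\sum_{a,b}(v_a^2+w_b^2)Y_{ab}^2 .
$$
With probability $1-o(1)$, $\sum_av_a^2e^{4|y_a|}\le|v|_4^2(\sum_ae^{8|y_a|})^{1/2}\le C_L$. Thus $|B|\le C_L(1+S)$, and (S10) gives the tail bound.

For distinct $a,a',b$, flipping both $z_a$ and $z_{a'}$ multiplies $\epsilon_b$ by $(1+e_{ab})(1+e_{a'b})\exp(-8z_az_{a'}z_bU_{aa'b})$. The term $b$ of $\xi$ therefore contributes
$$
w_b\Big[\tfrac18z_az_{a'}z_be_{ab}e_{a'b}-(1+e_{ab})(1+e_{a'b})U_{aa'b}+O(U_{aa'b}^2)\Big]
$$
to $\partial_a\partial_{a'}\xi$. Summed over $b$, this is $-U(w)$ plus matrices of operator norm $\lesssim|w|_\infty$. To check this, test against unit vectors $u,u'$.

- The $ee$ term is at most $|w|_\infty\|e\|_{\rm op}^2$.
- Each $eU$ term is at most $|w|_\infty(\sum_{a,b}u_a^2e_{ab}^2)^{1/2}\|U(u')\|_F$, or the same with $u,u'$ exchanged.
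- The $eeU$ term is at most $|w|_\infty\sum_b\|U_{\cdot\cdot b}\|_F\,|u\circ e_{\cdot b}|\,|u'\circ e_{\cdot b}|$.
- The $U^2$ term has row sums at most $C|w|_\infty\|U_{a\cdot\cdot}\|_F^2$.

The terms with $b=a$ are $v_a[Y_{aa'}\sinh2y_a+O(\bar\epsilon Y_{aa'}^2)]$, and those with $b=a'$ are their transposes. They have operator norm $\lesssim\bar\epsilon|v|_\infty$.

Since $\nabla B=(\nabla^2\xi)v$, (S11) gives $|\nabla B|\lesssim\bar\epsilon\gamma$. Together with $|\nabla\xi|\lesssim\bar\epsilon$ and $E\bar\epsilon^2\le N^\alpha$, this proves the lemma. ∎

## V. Assigning rows to spins

We prove Proposition 4. Let $\Gamma$ be the covariance matrix of $\nu$, $\hat\Gamma$ the empirical one, and $\bar\Gamma=E_{x,t}\operatorname{Cov}_xs(t)$. Then $b_i=(\bar\Gamma J_i)_i$ and $\bar\Gamma\preceq\Gamma$. By Proposition 1, $\operatorname{tr}(\Gamma-\bar\Gamma)/N$ is arbitrarily small for large $T$. Write $\|\cdot\|_*$ for the nuclear norm.

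*Choice of $\Lambda$.* Take $T_1$ from Proposition 1 with a tolerance $\delta_1\ll\delta^3$, and put $\Lambda=\max(1,D_{T_1})$. Run $\nu$ for a further time, uniform on $[0,T_1]$. This changes $\nu$ by $O(T_1/T)$ in total variation, and $\Gamma$ by $O(NT_1/T)$ in nuclear norm. The new covariance is a matrix of norm at most $\Lambda$ plus a positive matrix of trace at most $\delta_1N$. So for large $T$ the excess $\Gamma_+=(\bar\Gamma-\Lambda)_+$ has trace at most $2\delta_1N$.

*The population matrix.* Call a row $j$ *regular* if $J_j\cdot\bar\Gamma J_j\le2\beta^2$, and if $|(\bar\Gamma J_j)_l|$ and $|J_l\cdot\bar\Gamma J_j|$ are at most $N^{-9\alpha}$ for all $l\ne j$. By Lemma 3 and (S1), all but $o(N)$ rows are regular. For sparse $c$ supported on regular rows,
$$
(\bar\Gamma J^Tc)_i=b_ic_i+o(|c|),\qquad (\Gamma_+J^Tc)_i^2\le(\Gamma_+)_{ii}\;c\cdot J\bar\Gamma J^Tc\le3\beta^2(\Gamma_+)_{ii}|c|^2 .
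$$
Let $\bar a_i$ be the columns of $\min(\bar\Gamma,\Lambda)=\bar\Gamma-\Gamma_+$. For the other rows,
$$
\sum_i\sum_{j\text{ irregular}}(\bar a_i\cdot J_j)^2\le\Lambda^2\sum_{j\text{ irregular}}|J_j|^2=o(N).
$$
By Markov's inequality, the proposition holds for $\bar a_i$ with $\delta/2$ in place of $\delta$.

*Sampling error.* We have $E\|\hat\Gamma-\Gamma\|_*\le CN\sqrt{N/M}$. By bounded differences, the fluctuations of this norm are $o(N)$. The function $g=\min(\cdot,\Lambda)$ is increasing and 1-Lipschitz. Expanding in the two eigenbases gives
$$
\|g(\hat\Gamma)-g(\bar\Gamma)\|_F^2\le\operatorname{tr}\big[(g(\hat\Gamma)-g(\bar\Gamma))(\hat\Gamma-\bar\Gamma)\big]\le\Lambda\|\hat\Gamma-\bar\Gamma\|_* .
$$
With $\Lambda$ fixed, $N^{-1}\sum_i|a_i-\bar a_i|^2$ is thus arbitrarily small for large $T$ and $M/N$. ∎

## VI. Description of the polynomial-time algorithm

We prove Theorem 2. The idea of extracting directions from the gradient of a regression polynomial comes from work on learning with Gaussian inputs [15]. Our inputs are not Gaussian, so we use a penalty that makes the polynomial an approximate plane wave.

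**Moments of the inputs.** If the initial law does not depend on $J$, then for every continuous $\psi$ of polynomial growth,
$$
N^{-1}\sum_iE_\nu\psi(J_i\cdot s)\to E\psi(\beta Z)\quad\text{in probability}. \tag{S12}
$$
For bounded Lipschitz $\psi$, apply Lemma 2 to a single run and use Hoeffding's inequality. No union bound over seeds is needed.

For uniform integrability, replace the $n_i$ updates of spin $i$ by fair coin tosses. The original path probability is at most $2^{n_i}$ times the new one, and the new path is independent of $J_i$. Since $E2^{n_i}=e^T$, the annealed probability that $|J_i\cdot s|>r$ is at most $2e^Te^{-r^2/2\beta^2}$. This proves (S12), which is our only use of the assumption on the initial law.

**Regression.** Keep the constants of Theorem 1. We choose a constant $\lambda$, then a degree $d$. Write $\hat E$ for the sample average and $\|f\|_2^2=\hat E|f|^2$. For $w\in\mathcal K$, let $q$ be the complex multilinear polynomial of degree at most $d$ that minimises
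$$
\hat E|s_i-q|^2+\lambda\hat E|\nabla q-\mathrm iwq|^2+N^{-1}|q|_0^2 .
$$
Here $|q|_0$ is the Euclidean norm of its coefficients. Put $g=\lambda(\nabla q-\mathrm iwq)$. For every polynomial $p$ of degree at most $d$,
$$
\hat E[(s_i-q)\bar p]=\hat E\big[g\cdot\overline{(\nabla p-\mathrm iwp)}\big]+N^{-1}(q,p)_0. \tag{S13}
$$
Taking $p=q$ shows that $\|q\|_2^2\le\hat E[s_i\bar q]\le1$, $\|g\|_2^2\le\lambda$ and $|q|_0^2\le N$. With $N^{O(d)}$ samples, all the quadratic expressions in such $q$ used below are within $o(1)$ of their values under $\nu$. *Accept* $w$ if $\|q\|_2\ge\eta$.

**Accepted vectors satisfy (4).** Put $f=qe^{-\mathrm iw\cdot s}$. Since $|w|_\infty=o(1)$, the product rule gives $E_\nu|\nabla f|^2\le1/\lambda+o(1)$. Write $\nu$ as a mixture of laws at time $t_0$, and replace $f$ by its mean in each component. By Lemma 1,
$$
\|q\|_2^2\le\|q\|_2\max_x\big|E_x[s_i(t_0)e^{\mathrm iw\cdot s(t_0)}]\big|+\sqrt{D_{t_0}/\lambda}+o(1).
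$$
Choose $\lambda=16D_{t_0}/\eta^4$. Then every accepted $w$ satisfies (4) for some $x$.

**Rejected vectors give a direction.** Put $k^*=\omega J_i$. Choose a polynomial $P$ such that $P$ and $P'$ approximate $e^{\mathrm i\omega z}$ and its derivative closely in $L^2(\mathcal N(0,\beta^2))$. Let $d$ be its degree, which does not depend on $T$.

Take $p=P(J_i\cdot s)$. Then $|p|_0=O(1)$, and
$$
|\nabla p-P'(J_i\cdot s)J_i|\le CN^{-1/2}(1+|J_i\cdot s|)^d .
$$
By (S12), for all but $\delta N$ sites, $p$ and $\nabla p$ are as close as we wish to $e^{\mathrm ik^*\cdot s}$ and $\mathrm ik^*e^{\mathrm ik^*\cdot s}$ in $\|\cdot\|_2$. If the site also satisfies the conclusion of Proposition 2, (S13) gives
$$
3\eta\le\|q\|_2+\|g\cdot(k^*-w)\|_2 .
$$

Suppose $w$ is rejected, and put $\Sigma=\operatorname{Re}\hat E[gg^\dagger]$. Then $(k^*-w)\cdot\Sigma(k^*-w)\ge\eta^2$, while $\operatorname{tr}\Sigma\le\lambda$ and $|k^*-w|\le4\beta\omega$. Call an eigenvalue of $\Sigma$ *large* if it exceeds $\eta^2/(32\beta^2\omega^2)$. There are boundedly many large eigenvalues, and they contribute at least $\eta^2/2$ to the quadratic form. So one of their unit eigenvectors $u$ satisfies
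$$
|u\cdot(k^*-w)|\ge r_0:=\eta/\sqrt{2\lambda}.
$$
One of the steps $w\pm r_0u$ reduces $|k^*-w|^2$ by at least $r_0^2$.

**The search.** Let $b$ range over a grid of mesh $\delta$ in $[-2\beta\Lambda,2\beta\Lambda]$. For each non-empty convex set $\mathcal K_b=\{k\in\mathcal K:a_i\cdot k\ge\omega b\}$, start at any of its points. From a rejected $w$, branch to the projections onto $\mathcal K_b$ of all points $w\pm r_0u$, where $u$ ranges over an orthonormal eigenbasis for the large eigenvalues. Stop at depth $\lceil(4\beta\omega/r_0)^2\rceil+1$. Output $\hat J_i=w/\omega$ for the accepted $w$ with the largest $a_i\cdot w$, or zero if none is accepted.

If $k^*\in\mathcal K_b$, projection does not increase the distance to $k^*$, so some branch ends in acceptance. The output therefore satisfies (4) and (6). These are the only properties of the maximiser used in the proof of Theorem 1, so the same error bound follows.

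Each site needs a bounded number of linear systems, eigenvalue problems and convex projections. All have size $N^{O(d)}$, and inverse-polynomial precision suffices. ∎

## References

[1] S. L. Dettmer, H. C. Nguyen and J. Berg, *Network inference in the non-equilibrium steady state*, arXiv:1607.07715.

[2] H. C. Nguyen, R. Zecchina and J. Berg, *Inverse statistical problems: from the inverse Ising problem to data science*, arXiv:1702.01522.

[3] Y. Roudi and J. Hertz, Phys. Rev. Lett. **106**, 048702 (2011).

[4] M. Mézard and J. Sakellariou, J. Stat. Mech. L07001 (2011).

[5] H. J. Kappen and J. J. Spanjers, Phys. Rev. E **61**, 5658 (2000).

[6] S. L. Dettmer and J. Berg, *Inferring the parameters of a Markov process from snapshots of the steady state*, arXiv:1707.04114.

[7] C. O. Recke and N. R. Hansen, *Identifiability and estimation in continuous Lyapunov models*, arXiv:2603.17142.

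[8] R. Schwank and M. Drton, arXiv:2606.30467 and arXiv:2611.11288.

[9] A. Crisanti and H. Sompolinsky, Phys. Rev. A **37**, 4865 (1988).

[10] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); M. Grunwald, ibid. **106**, 187 (1996).

[11] C. Fefferman, Rev. Mat. Iberoam. **10**, 507 (1994); V. Vlačić and H. Bölcskei, arXiv:2006.11727.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[13] D. Bakry and M. Émery, Lecture Notes in Math. **1123**, 177 (1985).

[14] S. Aida and D. Stroock, Math. Res. Lett. **1**, 75 (1994).

[15] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, arXiv:2102.05629; I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis, arXiv:2502.09525.
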